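# How Many Inner Samples Does Nested Simulation Need? Discrete Conditioning Beyond the Large Deviations Exponent

Claude

*Autonomous unpublished manuscript*

We study Monte Carlo estimation of the distribution function of a conditional expectation at a fixed threshold, when the conditioning variable is discrete with unknown distribution. We assume a known bound on the conditional second moment about the threshold, and a known gap between the threshold and the conditional means. With $m$ inner samples per outer sample, the usual estimator has bias of order $e^{-\eta m}$ at best in the worst case, where $\eta$ is a large deviations exponent. We show that $\eta$ is not the exponent of the problem. The true exponent $\beta$ is determined by an obstacle problem in the complex plane, and it exceeds $\eta$ for every gap. With a budget of $c$ samples, the minimax mean square error for equal inner sample sizes is asymptotic to $(\log c)/(8\beta c)$. For adaptive procedures, $(\log c)/(2\beta)$ is the sharp threshold on the largest inner sample size for attaining mean square error $O(1/c)$. For small gaps, $\beta/\eta$ lies asymptotically between 3 and 3.4, and an explicit estimator approaches the factor 3. For bounded outputs and small gaps, letting the indicator overshoot $[0,1]$ by any fixed positive amount multiplies the best bias exponent by a factor tending to $\pi^2/4$.

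Key Words and Phrases: Nested simulation, conditional expectation, bias, minimax risk, potential theory

## 1. INTRODUCTION

Let $Z$ be a discrete random element, let $X$ be a real-valued random variable, and write $\mu(Z)=\mathbb E(X|Z)$. We wish to compute
$$\alpha=\mathbb P(\mu(Z)\le x).$$
A nested simulation draws $n$ outer samples $Z_i$ and then, for each of them, $m$ inner samples from the conditional law of $X$. The usual estimator averages the indicators that the inner sample means are at most $x$.

Lee and Glynn [2003] showed, under light-tail and regularity conditions, that the bias of this estimator decays like $m^{-1/2}e^{-\eta^*m}$. Here $\eta^*$ is the smallest Cramér rate for an inner mean to fall on the wrong side of $x$. With a budget of $c$ samples, the best inner sample size is then about $(\log c)/(2\eta^*)$, and a smaller multiple of $\log c$ costs a power of $c$ in accuracy.

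This article asks whether the large deviations exponent belongs to the problem or only to the indicator. It does limit how reliably a single outcome can be classified. But $\alpha$ is an average over outcomes, and it can be estimated without classifying any of them.

We take $x=0$ and consider all laws with $\mathbb E(X^2|Z)\le1$ and $|\mu(Z)|\ge\delta$, where $\delta\in(0,1)$ is known. Heavy tails are allowed. Call a function of the $m$ inner samples a *score*, and define its bias relative to $I(\mu(Z)\le 0)$. Testing $\mu=\delta$ against $\mu=-\delta$ with outputs $\pm1$ shows that every score with values in $[0,1]$ has worst-case bias at least $e^{-m(\eta+o(1))}$, where
$$\eta=-\tfrac12\log(1-\delta^2)$$
[Chernoff 1952]. This covers robust tests and sequential tests truncated at $m$. When $|X|\le1$, the indicator attains this exponent [Hoeffding 1963].

We obtain three results.

1. The exponent of the problem is a number $\beta=\beta(\delta)$, defined in Section 2. It fixes the minimax constant for equal inner sample sizes. It also gives the sharp threshold on the largest inner sample size at which any procedure can have worst-case mean square error $O(1/c)$. Below the threshold we find the exact power of $c$ (Theorem 2.3).
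2. We have $\eta<\delta\operatorname{artanh}\delta\le\beta\le\operatorname{artanh}\delta$, with equality on the right for $\delta\ge0.79$. As $\delta\to0$, the limit points of $\beta/\eta$ lie in $[3,3.4)$ (Theorem 3.1).
3. If $|X|\le 1$ and scores are confined to $[-B,1+B]$ for a fixed $B>0$, the best bias exponent is $(\pi^2/4+o(1))\eta$ as $\delta\to0$ (Theorem 4.1).

The lower bounds are minimax statements, and they use laws with many outcomes. For one fixed law with few outcomes, repeated values of $Z$ could be pooled.

The closest earlier work is that of Lee and Valiant [2021], who treat binary outputs with a gap. They determine the total number of samples up to constant factors, using scores that leave $[0,1]$ and random inner sample sizes. Thus the removal of the factor $\log c$ is already known. Our concern is the exact inner sample size that is needed, which their analysis does not determine. For continuous $Z$, bias reduction by the jackknife and by multilevel sampling is studied by Gordy and Juneja [2010] and Giles and Haji-Ali [2019]. Binomial mixtures without a gap are studied by Tian et al. [2017].

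Several of our tools are borrowed. Unbiased estimation of a polynomial approximant is a standard device for nonsmooth functionals [Cai and Low 2011]. The duality between two-point lower bounds and averages of scores is due to Donoho and Liu [1991] and Polyanskiy and Wu [2021], and the latter also combine it with complex analysis. The exponent $\operatorname{artanh}\delta$ is that of best polynomial approximation to a step, with no constraint on variance [Eremenko and Yuditskii 2007]. We use standard facts about subharmonic functions [Ransford 1995] and ideas from weighted potential theory [Saff and Totik 1997].

Section 2 derives the minimax theory. Section 3 evaluates $\beta$ and gives an algorithm. Section 4 treats bounded scores, and Section 5 lists open issues.

## 2. ESTIMATION WITH A LIMITED INNER SAMPLE SIZE

Let $\mathcal P$ be the class of laws of $(Z,X)$ such that:

A1. $Z$ takes values in $\{1,2,\dots\}$, and $\mathbb E(X^2|Z)\le1$ almost surely;

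A2. $|\mu(Z)|\ge\delta$ almost surely.

Any known bound on $\mathbb E[(X-x)^2|Z]$ reduces to A1 by rescaling. Put
$$K=[-1,-\delta]\cup[\delta,1],\qquad H(\mu)=I(\mu\le0).$$
Then $\mu(Z)\in K$ and $\alpha=\mathbb EH(\mu(Z))$. Throughout, $C$ and $\gamma$ denote positive constants that do not depend on $m$, $n$, $c$ or the law in $\mathcal P$.

Each outer or inner sample costs one unit. We consider two risks.

- $R(m,n)$ is the minimax mean square error over $\mathcal P$ of all estimators, possibly randomized, that observe $n$ outer samples with $m$ inner samples each.
- $R_a(c)$ is the minimax mean square error of all procedures, possibly adaptive, that draw at most $c$ samples in total and at most $a\log c$ inner samples for each outer sample. Inner samples are drawn only at sampled values of $Z$.

To define the exponent, let $w\in\mathbb C$ and set
$$Y=\tfrac12(|1+w|+|1-w|),\qquad S=\tfrac12(|1+w|-|1-w|).$$
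If $w=\sin\theta$ with $\theta=u+iy$, then $Y=\cosh y$ and $S=\sin u$. For $-1<\mu<1$,
$$1+\frac{|w-\mu|^2}{1-\mu^2}=\frac{|1+w|^2}{2(1+\mu)}+\frac{|1-w|^2}{2(1-\mu)}=Y^2+\frac{(\mu Y-S)^2}{1-\mu^2}.\tag{1}$$
Let $e^{2Q(w)}$ be the infimum of (1) over $\mu\in K\cap(-1,1)$. Minimizing the last expression gives
$$e^{2Q}=Y^2+\frac{(\delta Y-|S|)_+^2}{1-\delta^2}.\tag{2}$$
Hence $Q$ is nonnegative and Lipschitz, it vanishes exactly on $K$, and $Q-\log(1+|w|)$ is bounded. The middle expression in (1) also gives
$$|1-w^2|\le\sqrt{1-\delta^2}\,e^{2Q(w)}.\tag{3}$$

For $s\ge0$, let $\mathcal V(s)$ consist of the subharmonic functions $v$ on $\mathbb C$ with
$$v\le0\ \text{ on }K,\qquad v\le s+Q\ \text{ on }\mathbb C,$$
and put
$$\Phi(s)=\sup\{v(0):v\in\mathcal V(s)\}.$$
The first constraint will control bias, and the second will control variance.

Define $g(w)\ge0$ by
$$1-w^2=(1-\delta^2)\cosh^2(g+i\phi),\qquad\phi\in\mathbb R.\tag{4}$$
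This is the Green function of $K$ with pole at infinity, and $g_0:=g(0)=\operatorname{artanh}\delta$. By the maximum principle, every $v\in\mathcal V(s)$ satisfies $v\le g$. So $\Phi\le g_0$. By (3), the function $\frac12\log|1-w^2|+\eta/2$ belongs to $\mathcal V(0)$, so $\Phi(0)\ge\eta/2>0$. Convex combinations show that $\Phi$ is concave. There is therefore a unique $\beta>0$ with
$$\Phi(\beta)=\beta.$$
Moreover, $\Phi(s)>s$ for $s<\beta$, and $\Phi(s)<s$ for $s>\beta$.

We first construct scores. Let $\bar e_k(X_1,\dots,X_m)$ be the average of all products of $k$ distinct arguments. For a polynomial $F(\mu)=\sum_{k\le m}a_k\mu^k$, the U-statistic $U_F=\sum_ka_k\bar e_k$ is unbiased for $F(\mu)$. Given a real polynomial $P$ of degree less than $m$, nonnegative and not identically zero on $[-\delta,\delta]$, we take
$$F(\mu)=\int_\mu^\delta P\Big/\int_{-\delta}^\delta P.\tag{5}$$

We shall use Markov's inequality for polynomials: on a fixed interval $J$, a polynomial $p$ of degree at most $m$ satisfies $\max_J|p'|\le Cm^2\max_J|p|$. It implies
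$$\max_J|p|\le Cm^2\int_J|p|.\tag{6}$$
We also use the elementary bound
$$\inf_{t>0}\,t^{-j}(1+t)^m\le(m+1)\binom mj,\qquad0\le j\le m.\tag{7}$$

**PROPOSITION 2.1.** *Let the $X_j$ be i.i.d. with mean $\mu\in K$ and $\mathbb EX_j^2\le1$.*

*(i) Let $P$ and $F$ be as in (5). If $|P|\le A_0P(0)$ on $K$ and $|P|\le A_1P(0)e^{mQ}$ on $\mathbb C$, then*
$$|\mathbb EU_F-H(\mu)|\le Cm^2A_0,\qquad\operatorname{Var}U_F\le Cm^6A_1^2.$$

*(ii) For each $s>0$ there are scores $f_m$ such that, uniformly over these laws,*
$$|\mathbb Ef_m-H(\mu)|\le e^{-m(\Phi(s)-o(1))},\qquad\operatorname{Var}f_m\le e^{2m(s-\Phi(s)+o(1))}.$$

PROOF. By (6), $|F'|\le Cm^2|P|/P(0)$. Since $F(-\delta)=1$ and $F(\delta)=0$, the bias bound follows.

For the variance, we may assume $|\mu|<1$. We have
$$U_F=\sum_k\frac{F^{(k)}(\mu)}{k!}\,\bar e_k(X_1-\mu,\dots,X_m-\mu),$$
because both sides are symmetric, affine in each argument, and equal on the diagonal. The terms are orthogonal and $\operatorname{Var}X_1\le1-\mu^2$. Hence
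$$\operatorname{Var}U_F\le\sum_{k=1}^m\frac{F^{(k)}(\mu)^2}{k!^2}\,\frac{(1-\mu^2)^k}{\binom mk}.\tag{8}$$
Put $A=Cm^2A_1$. On the circle $|w-\mu|^2=t(1-\mu^2)$ we have $|F'|^2\le A^2(1+t)^m$. Cauchy's estimate and (7) give
$$\frac{F^{(k)}(\mu)^2}{(k-1)!^2}(1-\mu^2)^{k-1}\le A^2(m+1)\binom m{k-1}.$$
Since $\binom m{k-1}\le k\binom mk$, each term of (8) is at most $A^2(m+1)$. This proves (i).

For (ii), choose $v\in\mathcal V(s)$ with $v(0)>\Phi(s)-\varepsilon$. Apply Lemma A.1 of the Appendix with $q=\min(g,s+Q)$ and $\xi=0$. It supplies polynomials with $A_0=e^{-m(v(0)-o(1))}$ and $A_1=e^{m(s-v(0)+o(1))}$. Now let $\varepsilon\to0$ slowly with $m$. □

The next result shows that no other use of the data does better.

**PROPOSITION 2.2.** *For all $m,n\ge1$,*
$$R(m,n)\ge\max\left\{\frac1{4(1+\sqrt n)^2},\ \frac1{Cm^4}\exp\Big(-2m\,\Phi\Big(\frac{\log n}{2m}\Big)\Big)\right\}.$$

PROOF. The first bound is the minimax risk for a binomial proportion [Hodges and Lehmann 1950]. It arises when $Z$ has two values and $X=\pm1$ is a function of $Z$.

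For the second, suppose an estimator has mean square error at most $\varepsilon^2$ throughout $\mathcal P$. Since $\Phi\ge 0$, we may assume $\varepsilon\le1/16$. For $\mathbf x\in\{-1,1\}^m$ put
$$p_w(\mathbf x)=\prod_j\frac{1+x_jw}2.$$
For a signed measure $\nu$ on $K$, put $p_\nu=\int p_\mu\,\nu(d\mu)$. Let $G_0$ be uniform on $K$, and write $\bar p=p_{G_0}$ and $\|\nu\|_*^2=\sum_{\mathbf x}p_\nu^2/\bar p$.

*Step 1.* We claim that every $\nu$ of total mass zero satisfies
$$|\nu(H)|\le4\varepsilon\big(|\nu|(K)+\sqrt{8n}\,\|\nu\|_*\big).\tag{9}$$
Scale $\nu$ so that the bracket equals one. The probability measures
$$G_\pm=\nu_\pm+(1-\nu_+(K))G_0$$
both dominate $G_0/2$. Thus $\chi^2(p_{G_+}\|p_{G_-})\le1/(4n)$, and the $n$-fold products are within total variation $\frac12(e^{1/4}-1)^{1/2}<0.27$.

For each sign, draw $\mu_1,\dots,\mu_N$ independently from $G_\pm$. Let $Z$ be uniform on $\{1,\dots,N\}$, and let $X=\pm1$ have conditional mean $\mu_Z$. This random law belongs to $\mathcal P$, and its $\alpha$ is within $N^{-1/2}$ of $G_\pm(H)$ in $L^2$.

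The outer samples have the same distribution under both signs. When they are distinct, the rows of inner samples are i.i.d. with law $p_{G_\pm}$. So the two laws of the data are within total variation $0.27+n^2/N$. If $|G_+(H)-G_-(H)|>4\varepsilon$, then by Chebyshev's inequality the estimator would yield a test with both errors at most $1/4$ for large $N$. This is impossible, and (9) follows.

*Step 2.* Consider the functions on $K$ of the form
$$f_0+\sum_{\mathbf x}f(\mathbf x)p_\mu(\mathbf x)+r(\mu),$$
where $f_0\in\mathbb R$, $\sum f^2\bar p\le128n\varepsilon^2$, and $r$ is continuous with $|r|\le4\varepsilon$. They form a closed convex subset of $C(K)$. A measure separating $H$ from this set would have mass zero and would violate (9). So $H$ has such a representation. Put $F(w)=f_0+\sum fp_w$, so that $|F-H|\le4\varepsilon$ on $K$.

*Step 3.* By (6), $p_\mu\le Cm^2\bar p$ for all $\mu\in K$. Also, $\sum|p_w|^2/p_\mu$ is the $m$th power of (1). Applying the Cauchy–Schwarz inequality and optimizing over $\mu$ gives
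$$|F(w)-f_0|\le Cm\sqrt n\,\varepsilon\,e^{mQ(w)}.$$
Since $Q$ is Lipschitz, Cauchy's estimate on circles of radius $1/m$ gives $|F'|\le Cm^2\sqrt n\,\varepsilon e^{mQ}$. Markov's inequality gives $|F'|\le Cm^2\varepsilon$ on $K$. Consequently,
$$v=\frac1m\log\frac{|F'|}{Cm^2\varepsilon}\in\mathcal V\Big(\frac{\log n}{2m}\Big).$$
Since $F(-\delta)-F(\delta)\ge1/2$, there is $\xi\in[-\delta,\delta]$ with $|F'(\xi)|\ge1/4$. Lemma A.2 shows that $v(\xi)\le\Phi((\log n)/2m)$, which is the required bound on $\varepsilon$. □

We can now state the main result.

**THEOREM 2.3.** *Over the class $\mathcal P$, the following hold as $c\to\infty$.*

*(i) If $a>1/(2\beta)$, then $R_a(c)$ is of exact order $1/c$.*

*(ii) If $0<a<1/(2\beta)$, then*
$$R_a(c)=c^{-2a\Phi(1/(2a))+o(1)},\qquad\text{and}\qquad2a\Phi(1/(2a))<1.$$

*(iii) With equal inner sample sizes,*
$$\min_{n(m+1)\le c}R(m,n)\sim\frac{\log c}{8\beta c}.$$
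*For each $a>1/(2\beta)$, an average of scores $\hat\alpha$ with $m=\lfloor a\log c\rfloor$ and $n=\lfloor c/(m+1)\rfloor$ satisfies, for every law in $\mathcal P$,*
$$\sqrt{c/\log c}\,(\hat\alpha-\alpha)\Rightarrow\sqrt{a\alpha(1-\alpha)}\,\mathrm N(0,1).$$

PROOF. Put $m=\lfloor a\log c\rfloor$ and $n=\lfloor c/(m+1)\rfloor$. Any procedure allowed in $R_a(c)$ can be simulated from $\lfloor c\rfloor$ complete rows of length $m$. Hence
$$R(m,\lfloor c\rfloor)\le R_a(c)\le R(m,n).$$
Proposition 2.2 and the continuity of $\Phi$ give the lower bounds in (i) and (ii).

In case (ii), take $s=1/(2a)>\beta$ and average the scores of Proposition 2.1(ii). The mean square error is at most $C/n+e^{-2m(\Phi(s)-o(1))}$. Since $\Phi(s)<s$, this proves (ii).

Now let $a>1/(2\beta)$ and choose $s\in(1/(2a),\beta)$. Since $\Phi(s)>s$, Proposition 2.1(ii) provides scores with
$$|\mathbb Ef_l-H(\mu)|\le Ce^{-sl},\qquad\mathbb E(f_l-H(\mu))^2\le Ce^{-\gamma l},\qquad l\ge1.\tag{10}$$
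The bias of $f_m$ is $o(c^{-1/2})$.

For (i) we use a multilevel sum. Set $f_0=0$. For $1\le l\le m$, average $f_l-f_{l-1}$ over $\lfloor c/(4l^3)\rfloor$ fresh rows of length $l$, and add these averages. The cost is at most $c\sum_l(l+1)/(4l^3)<c$. The mean is that of $f_m$, and the variance is at most $Cc^{-1}\sum_ll^3e^{-\gamma l}$. This proves (i).

For (iii), let $\hat\alpha$ average $f_m$ over $n$ rows. By (10), uniformly over $\mathcal P$,
$$\mathbb E\Big(\hat\alpha-\frac1n\sum_iH(\mu(Z_i))\Big)^2=o(1/n).$$
This gives the central limit theorem and a worst-case risk of at most $(a+o(1))(\log c)/(4c)$. Let $a\downarrow1/(2\beta)$.

Conversely, fix $a'<1/(2\beta)$. By (ii), designs with at most $a'\log c$ inner samples per row have risk much larger than $(\log c)/c$. All other designs have at most $c/(a'\log c)$ rows. By the first bound of Proposition 2.2, their risk is at least $(a'-o(1))(\log c)/(4c)$. Let $a'\uparrow1/(2\beta)$. □

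## 3. THE SIZE OF THE EXPONENT AND AN EXPLICIT ESTIMATOR

Call $\lambda\in(0,1]$ *admissible* if
$$\sup_w\{\lambda(g(w)-g_0)-Q(w)\}<0.$$
In that case $\lambda g\in\mathcal V(\lambda g_0)$, and so $\beta\ge\lambda g_0$.

**THEOREM 3.1.**

*(i) For every $\delta$, the value $\lambda=\delta$ is admissible, and*
$$\eta<\delta\operatorname{artanh}\delta\le\beta\le\operatorname{artanh}\delta.$$

*(ii) If $s\ge\operatorname{arsinh}((1-\delta^2)^{-1/4})$, then $\Phi(s)=\operatorname{artanh}\delta$. In particular, $\beta=\operatorname{artanh}\delta$ when $\delta^4+\delta^2\ge1$.*

*(iii) For each $\kappa\in(0,3)$, the value $\lambda=\kappa\delta/2$ is admissible for all small $\delta$. Moreover,*
$$3\le\liminf_{\delta\to0}\frac\beta\eta\le\limsup_{\delta\to0}\frac\beta\eta<3.4.$$

PROOF. With $w=\sin\theta$, equation (4) reads $\cos\theta=\pm\sqrt{1-\delta^2}\cosh(g+i\phi)$. For $g>0$, taking real and imaginary parts and eliminating $\phi$ gives
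$$\frac{(1-S^2)Y^2}{\cosh^2g}+\frac{S^2(Y^2-1)}{\sinh^2g}=1-\delta^2.$$
Equivalently,
$$Y^2=\cosh^2g\,\Big(1-\frac{\delta^2\sinh^2g}{\sinh^2g+S^2}\Big).\tag{11}$$

(i) We have $\cosh g_0=(1-\delta^2)^{-1/2}$ and $\tanh g_0=\delta$. By (2), (11) and convexity,
$$Q\ge\log Y\ge\log\cosh g-\log\cosh g_0\ge\delta(g-g_0).\tag{12}$$
Equality throughout would force $g=g_0$ and $Q=0$, whereas $Q=0$ implies $g=0$. Since $\delta g-Q\to-\infty$ at infinity, $\delta$ is admissible. The last inequality in (12) is strict at $g=0$, which gives $\eta<\delta g_0$.

(ii) By (3) and (4),
$$\sinh^2g\le\frac{|1-w^2|}{1-\delta^2}\le\frac{e^{2Q}}{\sqrt{1-\delta^2}}.$$
As $Q\ge0$, it follows that $g\le Q+\operatorname{arsinh}((1-\delta^2)^{-1/4})$. So $g\in\mathcal V(s)$ for the stated $s$. The value $s=g_0$ qualifies exactly when $1-\delta^2\le\delta^4$.

(iii) Put $t=g/\delta$ and $r=|S|/\delta$, and note that $g_0=\delta+O(\delta^3)$. We check admissibility in three ranges of $t$.

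For $t\le1/2$, we have $\lambda(g-g_0)-Q\le-\lambda\delta/2$.

For $t\ge3$, we use (12). The function $\log\cosh g-\log\cosh g_0-\lambda(g-g_0)$ is increasing in this range. At $t=3$ it equals $(4-\kappa)\delta^2+O(\delta^4)>0$.

For $1/2\le t\le3$, equations (2) and (11) give, uniformly in $r$,
$$2Q=\delta^2M(t,r)+O(\delta^4),\qquad M(t,r)=t^2-\frac{t^2}{t^2+r^2}+(1-r)_+^2.$$
Since $M$ increases in $r\ge1$, it suffices to consider $r\le1$. Write $t=\rho\sin\omega$ and $r=\rho\cos\omega$. Then $M=(\rho-\cos\omega)^2\ge 0$ and
$$M-3(t-1)=\big(\rho-\cos\omega-\tfrac32\sin\omega\big)^2+3\big(\cos\omega-\tfrac12\sin\omega\big)^2\ge0.$$
Also $M(1,r)>0$. Hence $M-\kappa(t-1)$ is positive on $[1/2,3]\times[0,1]$, and by compactness it is bounded away from zero. This proves admissibility. Since $\eta\sim\delta^2/2$, the lower limit is at least 3.

For the upper limit, put $\theta_0=\arcsin\delta$. Let $\Sigma$ be the strip $|\operatorname{Im}\zeta|<\pi/2$ with the real rays $|\zeta|\ge1$ removed. The map $\sinh^2\zeta$ sends $\Sigma$ two-to-one onto $\mathbb C\setminus((-\infty,-1]\cup[\sinh^21,\infty))$. Pulling back the harmonic measure of that domain shows that the harmonic measure of $\Sigma$ at 0, on the two edges of the strip together, has density
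$$\frac{\sinh1}{\pi\cosh u\,\sqrt{\sinh^21+\cosh^2u}}\le\frac{\tanh1}\pi$$
in $u=\operatorname{Re}\zeta$. Its total mass is $\omega_0=\frac2\pi\arctan(\sinh1)=0.5511\ldots$.

Take $v\in\mathcal V(\beta)$. The function $v(\sin\theta_0\zeta)$ is subharmonic and bounded above on the strip. It is nonpositive on the rays for $|\zeta|\le\pi/\theta_0-1$, and the rest of the rays has harmonic measure $o(1)$. By (2), $Q(\sin\theta_0\zeta)/\theta_0^2$ is uniformly bounded on the strip. On the edges it converges to $\pi^2/8+\frac12(1-|u|)_+^2$. Bounding $v(0)$ by the boundary values and taking the supremum over $v$ yields
$$\beta\le(\omega_0+o(1))\beta+\theta_0^2\Big(\frac{\omega_0\pi^2}8+\frac{\tanh1}{3\pi}+o(1)\Big).$$
Thus $\limsup\beta/\delta^2<1.696$, which completes the proof. □

Part (ii) makes the cost of undersampling explicit. For fixed $\delta$ and all sufficiently small $a$, the best worst-case root mean square error is $c^{-a\operatorname{artanh}\delta+o(1)}$. An average of scores in $[0,1]$ cannot improve on $c^{-a\eta+o(1)}$. The ratio of these exponents is about $2/\delta$ when $\delta$ is small.

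Each admissible $\lambda$ gives an explicit estimator. Let $T_k$ be the Chebyshev polynomial and take
$$P(w)=T_k\Big(\frac{1+\delta^2-2w^2}{1-\delta^2}\Big),\qquad k=\lfloor\lambda(m-1)/2\rfloor.\tag{13}$$
This is a form of the window of Dolph [1946]. By (4), $P=\cosh2k(g+i\phi)$. Hence $|P|\le e^{\lambda mg}$ everywhere, $P\ge1$ on $[-\delta,\delta]$, and $P(0)\ge e^{\lambda mg_0}/C$.

Proposition 2.1(i) therefore applies with $A_0=Ce^{-\lambda g_0m}$ and $A_1=Ce^{-\gamma m}$. So (10) holds for every $s<\lambda g_0$. By the proof of Theorem 2.3, the following procedure satisfies the central limit theorem stated there. Its confidence interval is asymptotically valid under A1–A2 when $0<\alpha<1$.

**Algorithm 3.1**

Step 0. *Initialization.* Input $c$, $\delta$, an admissible $\lambda$ (for instance $\lambda=\delta$), and $a>1/(2\lambda\operatorname{artanh}\delta)$.

Step 1. *Prepare the score.* Set $m=\lfloor a\log c\rfloor$ and $n=\lfloor c/(m+1)\rfloor$. Compute the coefficients of $F$ from (5) and (13).

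Step 2. *Simulate.* For each of $n$ outer samples, draw $X_1,\dots,X_m$ and evaluate $U_F$. The averages $\bar e_k^{(j)}$ over the first $j$ samples satisfy $\bar e_0^{(j)}=1$ and
$$\bar e_k^{(j)}=(1-k/j)\,\bar e_k^{(j-1)}+(k/j)\,X_j\,\bar e_{k-1}^{(j-1)},\qquad 1\le k\le j.$$

Step 3. *Report.* Return the mean of the $n$ scores, with the normal confidence interval based on their sample variance.

*Example 3.1.* For $\delta=0.2$, scores in $[0,1]$ require $a\ge1/(2\eta)\approx24.5$. Algorithm 3.1 with $\lambda=\delta$ works for every $a\ge12.4$. For $\delta=0.8$, scores in $[0,1]$ require $a$ of about $0.979$ or more, while the exact threshold is $1/(2\log3)\approx0.455$.

## 4. ESTIMATION WITH BOUNDED SCORES

The scores above have small variance under A2, but we have not bounded their range. We now ask how much of the gain survives when the range is restricted. In this section we add:

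A3. $|X|\le1$ almost surely.

Let $\Delta_m(B)$ be the smallest worst-case bias of a score $f:[-1,1]^m\to[-B,1+B]$, over all laws on $[-1,1]$ with mean in $K$. As noted in the Introduction, $\Delta_m(0)=e^{-m(\eta+o(1))}$. Recall that $\theta_0=\arcsin\delta$.

**THEOREM 4.1.**

*(i) Let $h_0=\pi\theta_0/2$. For every $\beta'<h_0^2/(2\cosh^2h_0)$ there is $\gamma>0$ such that $\Delta_m(e^{-\gamma m})\le e^{-\beta'm}$ for all large $m$.*

*(ii) Let $\kappa>\pi^2/4$. For all sufficiently small $\delta$ and every sequence $B_m\le e^{o(m)}$, we have $\Delta_m(B_m)\ge e^{-\kappa\eta m}$ for all large $m$.*

*Consequently, for each fixed $B>0$, the upper and lower limits in $m$ of $-m^{-1}\log\Delta_m(B)$ both equal $(\pi^2/4+o(1))\eta$ as $\delta\to0$.*

Both halves rest on one conformal map. For $h>0$ and $\operatorname{Re}t>0$, let
$$\psi(t)=\frac2\pi\,t\arctan\frac ht=\frac{2h}\pi-\frac2\pi\int_0^h\frac{\tau^2\,d\tau}{t^2+\tau^2}.$$
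Its imaginary part is bounded. On the positive real axis, $\psi$ increases from 0 to $2h/\pi$. On the imaginary axis,
$$\psi(i\tau)=\begin{cases}\frac2\pi\tau\operatorname{artanh}(\tau/h)+i\tau,&|\tau|<h,\\[3pt] \frac2\pi\tau\operatorname{artanh}(h/\tau),&|\tau|>h.\end{cases}\tag{14}$$
The second expression decreases from $\infty$ to $2h/\pi$ as $|\tau|$ increases. Apply boundary correspondence in the first quadrant and then reflect. It follows that $\psi$ maps the half-plane conformally onto $\Omega\setminus[2h/\pi,\infty)$, where
$$\Omega=\{u+iy:\ |y|<h,\ u>\tfrac2\pi y\operatorname{artanh}(y/h)\}.$$

The following construction is modelled on the transform used for seepage problems by Baiocchi [1972].

**LEMMA 4.2.** *There is a continuous function $D\ge0$ on $\mathbb C$ that vanishes outside $\Omega$, equals $h^2/2$ on $[2h/\pi,\infty)$, and satisfies $\nabla^2D\le I_\Omega$ in the sense of distributions.*

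PROOF. Let $t(\zeta)$ be the inverse of $\psi$. On the slit domain put
$$D(\zeta)=\frac{y^2}2+\operatorname{Re}\int_0^\zeta t(\zeta')\,d\zeta',\qquad\zeta=u+iy.$$
Then $\nabla^2D=1$, $D_u=\operatorname{Re}t>0$, and $D_y=y-\operatorname{Im}t$. On $\partial\Omega$, (14) gives $t=iy$. So $D$ and its gradient vanish there, and extension by zero is $C^1$ across $\partial\Omega$. Since $D_u>0$, we have $D\ge0$.

Near the tip of the slit, $t=O(|\zeta-2h/\pi|^{-1/2})$, so $D$ is continuous there. Its value at the tip is
$$\int_0^\infty\Big(\frac{2h}\pi-\psi(t)\Big)dt=\int_0^h\tau\,d\tau=\frac{h^2}2.$$
Along the slit, $D_u=0$. Also $D_y<0$ on its upper side and $D_y>0$ on its lower side. So the slit contributes a negative measure to $\nabla^2D$. The tip is a removable point because $D$ is continuous. □

PROOF OF THEOREM 4.1. (i) We proceed in three steps.

*Step 1: a subharmonic function.* Choose a small rational $\xi_0=\sin\theta_1>0$ so that $h=\frac\pi2(\theta_0-\theta_1)$ is positive and
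$$\beta_1:=\frac{h^2}{2\cosh^2h}>\beta'.$$
For $\theta=u+iy$ with $0\le u\le\pi$, define
$$W(\theta)=\log\cosh y-\frac{\min\{D(\theta-\theta_1),\,D(\pi-\theta-\theta_1)\}}{\cosh^2h}.$$
Since $(\log\cosh y)''\ge\cosh^{-2}h$ for $|y|\le h$, this is the maximum of two subharmonic functions. It equals $\log\cosh y$ near $u=0$ and $u=\pi$. Its $\pi$-periodic extension is therefore subharmonic, and it is invariant under $\theta\mapsto\pi-\theta$. Hence $W(\theta)=v(\sin\theta)$ for a subharmonic $v$ with
$$v\le\log Y,\qquad v=-\beta_1\text{ on }K,\qquad v(\pm\xi_0)=0.$$
By the maximum principle, $v\le q:=\min(\log Y,\,g-\beta_1)$.

*Step 2: scores with a localized transition.* Fix a small $\varepsilon>0$ and a block length $m_1$. Let $\xi$ be $\xi_0$ or $-\xi_0$. Choose $k\sim\varepsilon m_1$ so that $j=k(1+\xi)/2$ is an integer, and put $l=m_1-1-k$. Let $P_l$ be given by Lemma A.1 for $v$, $q$ and $\xi$. In (5), take $P=P_lL$, where
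$$L(w)=\Big(\frac{1+w}{1+\xi}\Big)^j\Big(\frac{1-w}{1-\xi}\Big)^{k-j}.$$
Since $|1\pm w|=Y\pm S$, Pinsker's inequality gives
$$|L|\le Y^k\exp\big(-k(S/Y-\xi)^2/2\big).$$
Also $P(\xi)\ge e^{-o(m_1)}$. By (6),
$$|F-H|\le e^{-l\beta_1+o(m_1)}\ \text{ on }K,\qquad|F'|\le e^{o(m_1)}\,Y^{m_1-1}e^{-k(S/Y-\xi)^2/2}\ \text{ on }\mathbb C.\tag{15}$$

Let $\varphi_i$ be the value of $U_F$ at a point of $\{-1,1\}^{m_1}$ with $i$ positive coordinates. These are the Bernstein coefficients of $F$. Thus, with $z=(1+w)/(1-w)$,
$$(1+z)^{m_1-1}F'(w)=\frac{m_1}2\sum_i(\varphi_{i+1}-\varphi_i)\binom{m_1-1}iz^i.$$
Here $|1+z|\,Y=1+|z|$ and $S/Y=(|z|-1)/(|z|+1)$. Apply Cauchy's estimate on the circle $|z|=i/(m_1-1-i)$, taking limits at the two extreme indices. This circle attains the infimum in (7), so (15) gives
$$|\varphi_{i+1}-\varphi_i|\le\exp\Big\{o(m_1)-\frac k2\Big(\frac{2i}{m_1-1}-1-\xi\Big)^2\Big\}.$$

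Now $\varphi_0=F(-1)$ is exponentially close to 1, and $\varphi_{m_1}=F(1)$ is exponentially close to 0. Summing increments shows that, for inputs $\pm1$ with sample mean $\bar X$:

- $|U_F|\le e^{o(m_1)}$ always;
- $U_F$ is exponentially close to $I(\bar X\le\xi)$ whenever $|\bar X-\xi|\ge\xi_0/2$.

Write $U^+$ and $U^-$ for the scores with $\xi=\xi_0$ and $\xi=-\xi_0$.

*Step 3: removing the large values.* Split $m$ inputs $\pm1$ into blocks of lengths $m_0=\lfloor\varepsilon m\rfloor$ and $m_1=m-m_0$. Let $J$ indicate that the mean of the first block is at most 0. Evaluate $U^\pm$ on the second block, and set
$$\tilde f=JU^++(1-J)U^-.$$
The blocks are independent, so $\mathbb E\tilde f$ is a convex combination of $\mathbb EU^+$ and $\mathbb EU^-$. By (15), its bias is at most $e^{-(1-\varepsilon)^2\beta_1m+o(m)}$. This is below $e^{-\beta'm}$ if $\varepsilon$ is small and $m$ is large.

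If the two block means differ by at most $\xi_0/2$, Step 2 shows that $\tilde f$ is exponentially close to $J$. Let $f$ be the average of $\tilde f$ over all permutations of the inputs. By Hoeffding's [1963] inequality for sampling without replacement, the block means differ by more than $\xi_0/2$ for only an exponentially small fraction of permutations, uniformly over inputs. On those permutations $|\tilde f|\le e^{o(m)}$. Therefore
$$-e^{-\gamma m}\le f\le1+e^{-\gamma m}$$
for some $\gamma>0$ and all large $m$, and $f$ has the same expectation as $\tilde f$.

Finally, extend $f$ to $[-1,1]^m$ so that it is affine in each argument. The bounds on $f$ persist, and its expectation depends on the law only through $\mu$. This proves (i).

(ii) Choose $h>\pi/2$ and $b$ with $h^2/2<b<\kappa/2$. Let $\chi(\tau)=\tau^2/2$ for $|\tau|<h$, and $\chi(\tau)=-b$ otherwise. Since
$$\int\chi(\tau)\tau^{-2}d\tau=h-2b/h<0,$$
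we can fix $t_0>0$ so small that
$$\frac1\pi\int\frac{t_0\,\chi(\tau)}{t_0^2+\tau^2}\,d\tau<0\qquad\text{and}\qquad\frac{2h}\pi-\psi(t_0)\ge1.\tag{16}$$
These choices do not depend on $\delta$. For small $\delta$, we have $\kappa\eta\ge b\theta_0^2$.

Suppose that, for infinitely many $m$, some score with values in $[-B_m,1+B_m]$ has bias at most $e^{-\kappa\eta m}$. Put $F(w)=\sum_{\mathbf x}f(\mathbf x)p_w(\mathbf x)$. Since $\sum|p_w|=Y^m$,
$$|F(\sin\theta)|\le(1+B_m)e^{my^2/2}.$$
Also $|F(\sin\theta)|\le e^{-b\theta_0^2m}$ for $\theta_0\le\theta\le\pi-\theta_0$.

The function
$$t\mapsto F\big(\sin(\theta_0[\psi(t)-\psi(t_0)])\big)$$
is bounded and analytic in the right half-plane. By (14) and (16), its modulus at $i\tau$ is at most $(1+B_m)e^{m\theta_0^2\chi(\tau)}$, except on a set that shrinks to $\{\pm h\}$ as $\delta\to0$. On that set the modulus is at most $1+B_m$.

The Poisson inequality at $t_0$, together with (16), now gives $|F(0)|\le(1+B_m)e^{-\gamma m}$ when $\delta$ is small enough. So $F(0)\to0$. The same argument applied to the score $1-f(-\mathbf x)$ gives $F(0)\to1$, a contradiction.

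The last assertion follows because $h_0^2/2\sim(\pi^2/4)\eta$ as $\delta\to0$. □

## 5. CONCLUDING REMARKS

For bounded outputs and small gaps there are thus three exponents. Scores in $[0,1]$ achieve $\eta$. Bounded scores achieve about $2.47\eta$. Unrestricted estimators achieve between about $3\eta$ and $3.4\eta$, and they need only a second moment to do so. Some questions remain.

*Issue 1.* For $\delta^4+\delta^2<1$ we have characterized $\beta$ exactly, but we have only bounded its numerical value. We have not shown that $\beta/\eta$ converges as $\delta\to0$. Theorem 2.3 also leaves open the boundary case $a=1/(2\beta)$.

*Issue 2.* The estimators require a valid gap $\delta$ and a valid second moment bound. The cost of adapting to unknown values has not been studied here.

*Issue 3.* The budget counts samples only, and Algorithm 3.1 also uses $O(m^2)$ arithmetic operations per row. Our comparisons are asymptotic, and we report no simulation experiments.

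## APPENDIX

The first lemma is a version of a standard approximation principle of weighted potential theory. We include a proof because the bound is needed on the whole plane.

**LEMMA A.1.** *Let $q$ be uniformly continuous on $\mathbb C$, with $q(\bar w)=q(w)$ and with $q(w)-\log(1+|w|)$ bounded. Let $v\le q$ be subharmonic, and let $\xi\in\mathbb R$ satisfy $v(\xi)>-\infty$. Then there are real polynomials $P_m$ of degree at most $m$, nonnegative on $\mathbb R$, such that*
$$|P_m|\le e^{m(q+o(1))}\ \text{ uniformly on }\mathbb C,\qquad P_m(\xi)\ge e^{m(v(\xi)-o(1))}.$$

PROOF. Fix $\varepsilon\in(0,1)$, and choose $A$ with $\log|w|-A\le q$. The subharmonic function
$$v_1=\max\{(1-\varepsilon)v+\varepsilon\inf q,\ \log|w|-A\}$$
is at most $q$, and it equals $\log|w|-A$ for large $|w|$. By the Riesz decomposition,
$$v_1(w)=\int\log|w-\zeta|\,\nu(d\zeta)-A$$
for a compactly supported probability measure $\nu$.

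Draw $\zeta_1,\zeta_2,\dots$ independently from $\nu$, and put $p_k(w)=e^{-kA}\prod_{j\le k}(w-\zeta_j)$. By the strong law, $k^{-1}\log|p_k(\xi)|\to v_1(\xi)$ almost surely. For $r>0$,
$$\frac1k\log|p_k(w)|\le\frac1k\sum_{j\le k}\log\max(|w-\zeta_j|,r)-A.$$
The summands are Lipschitz in $\zeta_j$, uniformly in $w$. So the right side converges almost surely, uniformly in $w$. Its limit is the mean of $v_1$ over the circle of radius $r$ about $w$, which is at most $q(w)+\varepsilon$ when $r$ is small.

Fix a realization with both properties. Take $P_m(w)=p_k(w)\overline{p_k(\bar w)}$ with $k=\lfloor m/2\rfloor$, and let $\varepsilon\to0$ slowly with $m$. □

The second lemma uses the classical device of polarization.

**LEMMA A.2.** *If $v\in\mathcal V(s)$ and $\xi\in[-\delta,\delta]$, then $v(\xi)\le\Phi(s)$.*

PROOF. Replacing $v$ by $\max(v(w),v(-w))$, we may assume that $v$ is even and that $\xi=\sin2b$ with $0<2b<\pi/2$. The functions
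$$W(\theta)=v(\sin\theta),\qquad W^*(\theta)=W(2b-\bar\theta)$$
are subharmonic and $\pi$-periodic. They agree on the lines $u\in b+\frac\pi2\mathbb Z$.

Let $\tilde W=\max(W,W^*)$ on the strips $b-\pi/2<u<b$ (mod $\pi$), and let $\tilde W=W$ elsewhere. Then $\tilde W$ is upper semicontinuous, dominates $W$, and equals $W$ on the dividing lines. It therefore satisfies the local sub-mean inequality everywhere and is subharmonic.

On these strips,
$$\sin^2(2b-u)-\sin^2u=\sin2b\,\sin(2b-2u)\ge0.$$
So the reflection preserves $Y$ and does not decrease $|S|$. By (2), it does not increase $Q$, and it preserves the condition $\sin\theta\in K$. Hence $\tilde W\le s+Q(\sin\theta)$ everywhere, and $\tilde W\le0$ when $\sin\theta\in K$.

The formula $\tilde v(\sin\theta)=\max\{\tilde W(\theta),\tilde W(\pi-\theta)\}$ thus defines a member of $\mathcal V(s)$. It satisfies $\tilde v(0)\ge W^*(0)=v(\xi)$. □
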